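# Tight Analysis of Replicable Optimization over the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm is *replicable* if two runs with the same random seed, on independent samples, return exactly the same output with probability $1-\rho$. We determine up to constant factors how many samples are needed to replicably reach accuracy $\alpha$ in three high-dimensional problems over the simplex in $\mathbb R^d$. The answer is $\Theta(\log^2 d/(\alpha^3\rho^2))$ for smooth convex minimization and for the LASSO, $\Theta(\log^3 d/(\alpha^4\rho^2))$ for smooth convex-concave games, and $\Theta(\log d\,\log^2k/(\alpha^4\rho^2))$ for $k$ statistical queries on a domain of size $d$. One polynomial-time algorithm attains all three bounds. It draws vertices from the entropy-regularized empirical solution, using a correlated sampler for product distributions whose errors add up in squared Hellinger distance.

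## 1 INTRODUCTION

Consider two laboratories that each use their own sample from a distribution $\mathcal D$ to solve
$$\min_{x\in\Delta_d}\ \mathbb E_{\xi\sim\mathcal D}[f(x;\xi)],\tag{1}$$
where $\Delta_d$ is the probability simplex and $f$ is smooth and convex. Examples include convex aggregation of $d$ predictors and $\ell_1$-constrained regression. Each laboratory needs only $O(\log d/\alpha^2)$ samples to reach excess risk $\alpha$, but the two may select entirely different variables. *Replicability* (Impagliazzo et al., 2022) requires that they report the identical model when they share a random seed.

The standard route to replicability is randomized rounding of an estimated vector, such as a gradient. However, replicably estimating a vector costs a number of samples linear in its dimension (Hopkins et al., 2024), which defeats the purpose of (1). Reductions from differential privacy keep the dependence on $d$ logarithmic, but they are not computationally efficient and do not identify the optimal cost. We ask what this cost is, and whether polynomial time suffices to attain it.

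### 1.1 Contributions

We answer both questions for (1), for its minimax version, and for statistical queries. With $L$ the smoothness constant and $G$ the range of the stochastic gradients, the optimal sample sizes in high dimension are as follows.

| Problem | Sample complexity |
|---|---|
| (M) smooth convex minimization | $n_{\rm M}=LG^2\log^2d\,/\,(\alpha^3\rho^2)$ |
| (G) smooth convex-concave games | $n_{\rm G}=L^2G^2\log^3d\,/\,(\alpha^4\rho^2)$ |
| (Q) $k$ queries on a domain of size $d$ | $n_{\rm Q}=\log d\,\log^2k\,/\,(\alpha^4\rho^2)$ |

- We reduce each problem to correlated sampling from a single *product* distribution, built from the entropy-regularized solution (Proposition 1).
- We give a polynomial-time sampler for a product of $N$ distributions. Its disagreement probability grows like $\sqrt N$, whereas coupling the factors separately gives $N$ (Theorem 1). This yields the upper bounds (Theorem 2).
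- We prove lower bounds for all algorithms that match in every parameter, including the logarithms (Theorem 3).

### 1.2 Related Literature

**Replicability.** Impagliazzo et al. (2022) showed that one statistical query costs about $1/(\alpha^2\rho^2)$ samples. Bun et al. (2023) showed that agnostically learning a class of $d$ hypotheses, which corresponds to a linear loss in (1), costs $\tilde\Theta(\log^2d)$ samples for constant $\alpha$ and $\rho$. Hopkins et al. (2024) related replicable mean estimation to isoperimetry. Our lower bounds are also isoperimetric in nature.

**Conversions from privacy.** An algorithm with privacy parameter about $\rho/\sqrt n$ can be made replicable by correlated sampling of its output (Ghazi et al., 2021; Bun et al., 2023). Private algorithms are known for (M) (Talwar et al., 2015; Asi et al., 2021), for (Q) (Hardt and Rothblum, 2010), and for (G) (González et al., 2024). The conversion gives $n_{\rm M}$ and $n_{\rm Q}$ up to extra logarithms, and order $\alpha^{-6}$ for (G) under our smoothness assumption. It samples over an exponentially large space, and under cryptographic assumptions no efficient general conversion exists (Bun et al., 2023). To our knowledge, neither polynomial-time algorithms with the rates in the table nor matching lower bounds were known.

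**Correlated sampling.** Classical samplers (Kleinberg and Tardos, 2002; Holenstein, 2007; Moulton and Jiang, 2018) take time proportional to the size of the support, which is $d^N$ in our application. Hellinger analyses of product spaces and sine-shaped densities appear in work on parallel repetition (Barak et al., 2008; Kindler et al., 2008). Our sampler combines these ideas with the Poisson representation of Li and El Gamal (2018) and with the tree structure of divide-and-conquer particle methods (Lindsten et al., 2017).

### 1.3 Notations

We write $[d]=\{1,\dots,d\}$, and $c,C$ denote positive universal constants. For nonnegative measures on a countable set, $|\mu|$ is the total mass and $h^2(\mu,\mu')=\sum_a(\sqrt{\mu(a)}-\sqrt{\mu'(a)})^2$. For probability vectors, $h^2\le\mathrm{KL}$. Running times count gradient evaluations and elementary operations on real numbers.

## 2 PRELIMINARIES

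We treat the three problems as instances of one saddle point problem, and then describe the algorithm.

### 2.1 Problem Setup

Let $z=(z^1,z^2)=(x,y)\in\Delta_{d_1}\times\Delta_{d_2}$. For a loss $f(x,y;\xi)$, put $V=(V^1,V^2)=(\nabla_xf,-\nabla_yf)$.

**Assumption 1.** For every $\xi$, the loss is differentiable, convex in $x$ and concave in $y$, and $\|V(z;\xi)-V(z';\xi)\|_\infty\le L\|z-z'\|_1$.

**Assumption 2.** For $b=1,2$ and all $z,\xi,\xi'$, we have $\|V^b(z;\xi)-V^b(z;\xi')\|_\infty\le G_b\le G$.

Assumption 2 holds for any loss that is $G/2$-Lipschitz in $\ell_1$. A subscript $\mathcal D$ or $S$ denotes averaging over the population or over a sample $S\sim\mathcal D^n$. We set
$$\phi(x)=\max_y f_{\mathcal D}(x,y),\qquad \mathrm{Gap}(x,y)=\phi(x)-\min_{x'}f_{\mathcal D}(x',y).$$

**(M) Minimization.** Here $d_1=d$ and $d_2=1$. The second block is dropped, and the error is the excess risk, which equals $\mathrm{Gap}$.

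**(G) Games.** Here $d_1=d_2=d$, and the error is $\mathrm{Gap}$.

**(Q) Queries.** Given $a_1,\dots,a_k\in[-1,1]^d$ and samples from $\mathcal D\in\Delta_d$, we estimate every $\langle a_j,\mathcal D\rangle$. The error is the largest absolute deviation. After appending the negated queries, take $f(x,y;\xi)=\sum_{j\le 2k}y_j(\langle a_j,x\rangle-a_j(\xi))$. The assumptions hold with $L=1$, $G_1=0$ and $G_2=2$. The answers $\langle a_j,x\rangle$ have error $\phi(x)$, and $\phi(x)\le\mathrm{Gap}(x,y)$ because $f_{\mathcal D}(\mathcal D,y)=0$.

**Definition 1.** An algorithm $\mathcal A(S;r)$ with random seed $r$ is *$\rho$-replicable* if $\Pr[\mathcal A(S;r)\ne\mathcal A(S';r)]\le\rho$ for every $\mathcal D$ and independent $S,S'\sim\mathcal D^n$. It is *$\alpha$-accurate* if, for every $\mathcal D$, its error is at most $\alpha$ with probability at least $3/4$.

### 2.2 Algorithm

Fix $\lambda_1,\lambda_2>0$ and write $\mathrm{KL}_\lambda(z\|z')=\sum_b\lambda_b\mathrm{KL}(z^b\|z'^b)$. We use a two-block form of the proximal Gibbs distribution of Nitanda et al. (2022).

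**Definition 2.** For $\mathcal Q\in\{\mathcal D,S\}$, let $p_{\mathcal Q}(z)\in\Delta_{d_1}\times\Delta_{d_2}$ have blocks proportional to $\exp(-V^b_{\mathcal Q}(z)/\lambda_b)$. Let $z_{\mathcal Q}=(x_{\mathcal Q},y_{\mathcal Q})$ be a fixed point of $p_{\mathcal Q}$.

A fixed point exists by Brouwer's theorem, and it is the entropy-regularized saddle point. The algorithm has three steps.

1. Compute an approximation $(\tilde x,\tilde y)$ of $z_S$.
2. With one call to the sampler of Theorem 1, draw $N$ indices from $\tilde x$ and, for (G), $N$ indices from $\tilde y$.
3. Return the empirical distributions of these indices.

## 3 REPLICABILITY ANALYSIS

We compare each run with a *reference run*, which uses the same seed but samples from $z_{\mathcal D}$. If the two usually coincide, then the algorithm is replicable and inherits the accuracy of the reference run.

### 3.1 Stability and Sparsification

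The first statement below extends to games an inequality proved for convex minimization by Nitanda et al. (2022) and Chizat (2022).

**Proposition 1.** *Under Assumptions 1 and 2, the following hold.*

1. *For every $z$, $\ \mathrm{KL}_\lambda(z\|z_S)+\mathrm{KL}_\lambda(z_S\|p_S(z))\le\mathrm{KL}_\lambda(z\|p_S(z))$.*
2. *$\mathbb E\,\mathrm{KL}_\lambda(z_{\mathcal D}\|z_S)\le\frac1{8n}\sum_bG_b^2/\lambda_b$.*
3. *$\mathrm{Gap}(z_{\mathcal D})\le\sum_b\lambda_b\log d_b$.*

*Proof.* (i) Put $p=p_S(z)$. Up to additive constants, $V_S^b(z)=-\lambda_b\log p^b$ and $V^b_S(z_S)=-\lambda_b\log z_S^b$. The field of a convex-concave function is monotone, so
$$0\le\langle V_S(z_S)-V_S(z),z_S-z\rangle=\mathrm{KL}_\lambda(z\|p)-\mathrm{KL}_\lambda(z\|z_S)-\mathrm{KL}_\lambda(z_S\|p).$$

(ii) Let $\nu=V_S(z_{\mathcal D})-V_{\mathcal D}(z_{\mathcal D})$. Then $p_S(z_{\mathcal D})^b\propto z^b_{\mathcal D}e^{-\nu^b/\lambda_b}$, and hence
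$$\mathrm{KL}(z^b_{\mathcal D}\|p_S(z_{\mathcal D})^b)=\langle z^b_{\mathcal D},\nu^b\rangle/\lambda_b+\log\langle z^b_{\mathcal D},e^{-\nu^b/\lambda_b}\rangle .$$
Each coordinate of $\nu^b$ is an average of $n$ independent centered variables of range at most $G_b$. By Jensen's inequality and Hoeffding's lemma, the expectation of the display is at most $G_b^2/(8\lambda_b^2n)$. Now apply (i) with $z=z_{\mathcal D}$.

(iii) By convexity and concavity,
$$\mathrm{Gap}(z_{\mathcal D})\le\max_u\langle V_{\mathcal D}(z_{\mathcal D}),z_{\mathcal D}-u\rangle=\max_u\sum_b\lambda_b\langle\log z^b_{\mathcal D},u^b-z^b_{\mathcal D}\rangle\le\sum_b\lambda_b\log d_b.\qquad\square$$

The next lemma controls the error caused by sampling. It is a version of Lemma 4.2 of González et al. (2024), and we prove it in Appendix A.1.

**Lemma 1.** *If $\hat x$ is the empirical distribution of $N$ independent draws from $x$, then*
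$$\mathbb E\phi(\hat x)\le\phi(x)+2L/N+L\sqrt{2\log (d_2)/N}.$$
*The symmetric bound holds for $y\mapsto-\min_{x}f_{\mathcal D}(x,y)$.*

### 3.2 Correlated Sampling of Product Distributions

Coupling the $N$ draws one at a time would cost an extra factor $N$ in the sample size. The following sampler avoids this loss.

**Theorem 1.** *For all $N,d$ and $\zeta\in(0,1)$, there is a procedure $\mathrm{Samp}(P;r)$, with running time and seed length $\mathrm{poly}(N,d,1/\zeta)$, such that for all product distributions $P=\bigotimes_iP_i$ and $P'=\bigotimes_iP_i'$ on $[d]^N$:*

1. *the law of $\mathrm{Samp}(P;r)$ is within total variation distance $\zeta$ of $P$;*
2. *$\Pr_r[\mathrm{Samp}(P;r)\ne\mathrm{Samp}(P';r)]\le5\big(\sum_ih^2(P_i,P_i')\big)^{1/2}+\zeta$.*

The building block is an unbiased operation that shrinks the support of a measure and nearly preserves Hellinger distances. For $M\ge1$ and $W\ge2$, let
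$$\chi(s)=\sqrt{2/W}\,\sin\frac{\pi(s-\log M)}{W}\quad\text{on }[\log M,\log M+W],$$
and let $\chi=0$ elsewhere. Put $\psi(u)=\chi(\log u)^2/u$. Then $\psi$ is supported on $[M,Me^W]$, and
$$\int_0^\infty\psi=\int\chi^2=1,\qquad \psi\le1/M,\qquad\int(\chi')^2=\pi^2/W^2.$$

Attach to every possible atom $a$ an independent rate-one Poisson process $0<t_{a,1}<t_{a,2}<\cdots$. The *thinning* $T\mu$ of a finitely supported measure $\mu$ gives mass $\psi(t_{a,j}/\mu(a))$ to the new atom $(a,j)$, and mass zero if $\mu(a)=0$.

**Lemma 2.** *If $\mu$ and $\mu'$ are thinned with the same Poisson processes, then*
$$\mathbb E\sum_jT\mu(a,j)=\mu(a),\qquad\mathrm{Var}|T\mu|\le\frac{|\mu|}M,\qquad\mathbb E\,h^2(T\mu,T\mu')\le\Big(1+\frac{4\pi^2}{W^2}\Big)h^2(\mu,\mu').$$

*Proof.* A sum $\sum_jg(t_{a,j})$ has mean $\int g$ and variance $\int g^2$. This gives the first two claims.

For the third, fix an atom with masses $p,q>0$ and let $s=\log(p/q)$. A change of variables gives
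$$\int_0^\infty\!\sqrt{\psi(t/p)\psi(t/q)}\,dt=\sqrt{pq}\,\Big(1-\tfrac12\|\chi-\chi(\cdot+s)\|_{L^2}^2\Big)\ge\sqrt{pq}\,\Big(1-\frac{\pi^2s^2}{2W^2}\Big).$$
So this atom contributes at most $(\sqrt p-\sqrt q)^2+\sqrt{pq}\,\pi^2s^2/W^2$ to $\mathbb Eh^2(T\mu,T\mu')$. Moreover,
$$(\sqrt p-\sqrt q)^2=4\sqrt{pq}\,\sinh^2(s/4)\ge\sqrt{pq}\,s^2/4 .$$
If $pq=0$, the contribution is exactly $(\sqrt p-\sqrt q)^2$. Summing over atoms finishes the proof. $\square$

*Proof of Theorem 1.* Pad with point masses so that $N$ is a power of two, and set
$$\ell=1+\log_2N,\qquad W=2\pi\sqrt\ell,\qquad M=64N/\zeta^2.$$
Take a complete binary tree with $N$ leaves, and an independent thinning $T_v$ at each node $v$. Put $\mu_v=T_vP_i$ at the $i$th leaf, and $\mu_v=T_v(\mu_{v_1}\otimes\mu_{v_2})$ at a node with children $v_1,v_2$.

Each atom of the root measure $\mu$ descends from a tuple in $[d]^N$, which we call its label. Return the label of the atom minimizing $E_a/\mu(a)$, where the $E_a$ are independent standard exponential variables. If $\mu=0$, return a fixed tuple. We first analyze this procedure when all its random variables are independent and shared.

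*Law of the output.* By Lemma 2 and induction, the expected mass of the root atoms with labels in a set $B$ is $P(B)$, and $\mathbb E|\mu_v|=1$ at every node. Second moments of the total mass multiply under independent products, and each thinning increases them by a factor of at most $1+1/M$. Thus
$$\mathrm{Var}|\mu|\le(1+1/M)^{2N}-1\le\zeta^2/16.\tag{2}$$
Given $\mu$, the probability of returning a label in $B$ differs from the mass of those labels by at most $\big||\mu|-1\big|$. The output law is therefore within $\zeta/4$ of $P$.

*Disagreement.* Use primes for the run on $P'$, and let $A_v=\mathbb E\sum_a\sqrt{\mu_v(a)\mu_v'(a)}\in[0,1]$. Then $\mathbb Eh^2(\mu_v,\mu_v')=2-2A_v$. The two subtrees of a node are independent, so before thinning the expected squared distance at $v$ is
$$2-2A_{v_1}A_{v_2}\le(2-2A_{v_1})+(2-2A_{v_2}).$$
Applying Lemma 2 on each of the $\ell$ levels gives
$$\mathbb Eh^2(\mu,\mu')\le(1+1/\ell)^\ell\sum_ih^2(P_i,P'_i)\le e\sum_ih^2(P_i,P_i').\tag{3}$$

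Let $\Sigma=\sum_a\max\{\mu(a),\mu'(a)\}$. Both runs select a given common atom $a$ with probability
$$\Big(\sum_b\max\Big\{\frac{\mu(b)}{\mu(a)},\frac{\mu'(b)}{\mu'(a)}\Big\}\Big)^{-1}\ge\frac{\min\{\mu(a),\mu'(a)\}}{\Sigma}.$$
They therefore disagree with conditional probability at most $\|\mu-\mu'\|_1/\Sigma\le2h(\mu,\mu')/\sqrt\Sigma$, by Cauchy–Schwarz. By (2), we have $\Sigma\ge1/2$ except with probability $\zeta/4$. Since $2\sqrt{2e}<5$, (3) gives the second claim with $\zeta/4$ in place of $\zeta$.

*Time and seed.* For an input atom of mass $p$, only the Poisson points below $pMe^W$ matter, and we generate them from exponential spacings. The expected number of such points at a node is $Me^W$. Stop and return the fixed tuple if this number exceeds $K=\lceil8NMe^W/\zeta\rceil$ at some node. By Markov's inequality this has probability at most $\zeta/4$ per run, so both claims hold with $\zeta$. Each node now has at most $\max\{d,K^2\}$ input atoms, and $K$ is polynomial because $e^W=N^{o(1)}$.

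Every random variable used is a function of one uniform variable, whose name (node, atom, index) can be encoded as an integer $a$ with polynomially many bits. Two runs together read at most $R=\mathrm{poly}(N,d,1/\zeta)$ of these variables. Let the seed consist of independent uniform $r_0,\dots,r_{R-1}\in[0,1)$, and assign to the name $a$ the value $\sum_ir_ia^i\bmod1$.

A nonsingular integer Vandermonde matrix preserves the uniform measure on the torus, so any $R$ of these values are independent and uniform. The event that two runs read a given sequence of names and return given outputs depends only on the values at those names. Hence the joint law of two runs is unchanged. $\square$

### 3.3 Sample Complexity

**Theorem 2.** *Let $d,k\ge2$, $\alpha\le L$ and $\rho\le1/4$. Under Assumptions 1 and 2, there are $\rho$-replicable and $\alpha$-accurate algorithms for (M), (G) and (Q) that use $\lceil Cn_{\rm M}\rceil$, $\lceil Cn_{\rm G}\rceil$ and $\lceil Cn_{\rm Q}\rceil$ samples, respectively. Their running time is polynomial in $n,d,k,L/\alpha$ and $1/\rho$.*

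*Proof.* Take $\lambda_b=\alpha/(32\log d_b)$ and choose $N$ as below, with $C_0$ a large constant. Let $\kappa$ be the sum of $\mathbb E\,\mathrm{KL}(z^b_{\mathcal D}\|z^b_S)$ over the sampled blocks. Proposition 1(ii) bounds it as shown.

| Problem | $N$ | Bound on $\kappa$ |
|---|---|---|
| (M) | $\lceil C_0L/\alpha\rceil$ | $G^2/(8\lambda_1^2n)$ |
| (G) | $\lceil C_0L^2\log d/\alpha^2\rceil$ | $G^2/(4\lambda_1^2n)$ |
| (Q) | $\lceil C_0\log (2k)/\alpha^2\rceil$ | $1/(2\lambda_1\lambda_2n)$ |

In each case the stated sample size ensures $\kappa\le\epsilon:=\rho^2/(4096N)$. Appendix A.2 computes, in polynomial time, a point $\tilde z$ with $\sum_b\mathrm{KL}(z_S^b\|\tilde z^b)\le\epsilon$. By the triangle inequality for $h$, the squared Hellinger distances between the factors of the actual and reference runs have expected sum at most $4N\epsilon=\rho^2/1024$.

Apply Theorem 1 with $\zeta=\rho/8$, followed by Jensen's inequality over $S$. The actual and reference runs differ with probability at most $5\rho/32+\rho/8=9\rho/32$. Two actual runs therefore differ with probability at most $\rho$.

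By Proposition 1(iii) and Lemma 1, exact independent draws from $z_{\mathcal D}$ have expected error at most $\alpha/8$. By Markov's inequality, the error of the algorithm exceeds $\alpha$ with probability at most $1/8+\zeta+9\rho/32\le1/4$. $\square$

## 4 ISOPERIMETRIC VIEWPOINT

We now show that Theorem 2 is optimal. For a fixed seed, a replicable algorithm roughly partitions the space of populations according to its output. Accuracy forces the cells to be small, and small cells have large boundary.

### 4.1 Gaussian Observations

Let $\theta,Z,Z'$ be independent standard Gaussian vectors, and put $Y=\theta+\sigma Z$ and $Y'=\theta+\sigma Z'$. Consider a procedure $\mathcal B(Y;r,\omega)$ with shared seed $r$, private randomness $\omega$, and finitely many outputs for each $r$. The proof of the next lemma uses the rotation argument of Kindler and O'Donnell (2012).

**Lemma 3.** *Suppose that each output $o$ is assigned a set $\Theta_o$ with $\Pr[\theta\in\Theta_o]\le e^{-H}$, where $H\ge15$. If*
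$$\Pr[\mathcal B(Y;r,\omega)\ne\mathcal B(Y';r,\omega')]\le\rho\le1/5\quad\text{and}\quad\Pr[\theta\in\Theta_{\mathcal B(Y;r,\omega)}]\ge0.7,$$
*then $\sigma^{-2}\ge H/(700\rho^2)$.*

*Proof.* Define $t\in(0,\pi/2)$ by $\cos t=1/(1+\sigma^2)$, and let $J=\min\{\lfloor1/(5\rho)\rfloor,\lfloor\pi/(2t)\rfloor\}\ge1$. For independent $X,X'\sim\mathcal N(0,(1+\sigma^2)I)$, put $Y_j=\cos(jt)X+\sin(jt)X'$. Each consecutive pair has the law of $(Y,Y')$.

Run $\mathcal B$ on $Y_0,\dots,Y_J$ with the same seed and independent private randomness. Draw $\theta_0$ and $\theta_J$, conditionally independently, from the law of $\theta$ given $Y=Y_0$ and $Y=Y_J$. With probability at least $1-J\rho-0.6\ge0.2$, the first and last outputs equal some $o$ with $\theta_0,\theta_J\in\Theta_o$.

Fix $r$ and let $g_o(Y)=\Pr[\mathcal B(Y;r,\omega)=o,\ \theta\in\Theta_o\mid Y]$. Then $\sum_og_o\le1$ and $\mathbb Eg_o\le e^{-H}$. Gaussian hypercontractivity (Nelson, 1973) states that $\mathbb E[g(Y_0)g(Y_J)]\le\|g\|_{1+\varrho}^2$, where $\varrho=\cos(Jt)\in[0,1)$ is the correlation. The event above therefore has probability
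$$\sum_o\mathbb E[g_o(Y_0)g_o(Y_J)]\le\sum_o(\mathbb Eg_o)^{2/(1+\varrho)}\le e^{-H(1-\varrho)/(1+\varrho)}\le e^{-HJ^2t^2/4},$$
where we used $(1-\varrho)/(1+\varrho)=\tan^2(Jt/2)$.

It follows that $J^2t^2\le7/H<1/2$. This rules out $J=\lfloor\pi/(2t)\rfloor$, which would give $Jt\ge\pi/4$. So $J\ge1/(10\rho)$, and $\sigma^2=1/\cos t-1\le t^2\le700\rho^2/H$. $\square$

### 4.2 Optimality of the Rates

**Theorem 3.** *There is a constant $c>0$ such that the following hold for $\rho\le c$ and every $\rho$-replicable, $\alpha$-accurate algorithm, regardless of its running time.*

1. *If $\alpha\le c\min\{G,L\}$ and $d\ge(L/\alpha)^{20}$, there are losses satisfying Assumptions 1 and 2 for which (M) requires $cn_{\rm M}$ samples and (G) requires $cn_{\rm G}$ samples.*
2. *If $\alpha\le c$ and $\min\{d,k\}\ge\max\{2,(\log(dk)/\alpha)^8\}$, there are $k$ queries for which (Q) requires $cn_{\rm Q}$ samples.*

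The proof is in Appendices A.3 and A.4. For (M) and (G), a penalty forces any accurate solution to spread over about $N$ coordinates with unusually large means, where $N$ has the same order as in Theorem 2. This gives $H\asymp N\log d$. Related selection problems underlie privacy lower bounds (Talwar et al., 2015; Steinke and Ullman, 2017). For (Q), we use the product domain of Bun et al. (2014).

The same argument applies to least squares itself.

**Corollary 1 (LASSO).** *Consider the loss $\frac12(\langle a,w\rangle-b)^2$ with $\|a\|_\infty\le1$, $|b|\le1$ and $\|w\|_1\le1$. For $\alpha,\rho\le c$ and $d\ge\alpha^{-20}$, the replicable sample complexity is $\Theta(\log^2d/(\alpha^3\rho^2))$, and it is attained in polynomial time.*

## CONCLUSION

We determined the replicable sample complexity of smooth minimization, smooth games and statistical queries over a high-dimensional simplex. In all three problems, polynomial running time costs only a constant factor in samples. We fixed the success probability at $3/4$, and our lower bounds require a dimension at least polynomial in $1/\alpha$. The sharp dependence on the confidence level and the transition to low dimension remain open. We also made no attempt to optimize the running time.

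## A OMITTED PROOFS

### A.1 Sparsification

*Proof of Lemma 1.* Start from $x$, viewed as an average of $N$ copies of itself, and replace the copies one at a time by the sampled vertices. Each increment is conditionally centered and has $\ell_1$ norm at most $2/N$. By smoothness, $\mathbb Ef_{\mathcal D}(\hat x,y)\le f_{\mathcal D}(x,y)+2L/N$ for every fixed $y$.

Let $y^\circ$ maximize $y\mapsto\mathbb Ef_{\mathcal D}(\hat x,y)$, and put $g=\nabla_yf_{\mathcal D}(\hat x,y^\circ)$. Optimality gives $\langle\mathbb Eg,y-y^\circ\rangle\le0$ for all $y$. By concavity,
$$\phi(\hat x)\le f_{\mathcal D}(\hat x,y^\circ)+\max_j(g-\mathbb Eg)_j-\langle g-\mathbb Eg,y^\circ\rangle .$$
Changing one draw changes $g_j$ by at most $2L/N$, so $g_j$ is sub-Gaussian with variance proxy $L^2/N$. The maximum thus has expectation at most $L\sqrt{2\log (d_2)/N}$, and the last term has mean zero. $\square$

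### A.2 Computing the Regularized Solution

Let $z_0=p_S(z)$ for an arbitrary $z$. For $\gamma\in(0,1)$, iterate $z_{t+1}\propto z_t^{1-\gamma}p_S(z_t)^\gamma$ in each block.

Up to a constant, $-\lambda_b\log z_t^b$ is a convex combination of values of $V_S^b$, and the domain has $\ell_1$ diameter at most $4$. Hence the coordinates of $g_t^b=\log(z^b_t/p_S(z_t)^b)$ lie in an interval of length $8L/\lambda_b$. The same holds for $\log(z_S^b/z_0^b)$, so $D_t=\mathrm{KL}_\lambda(z_S\|z_t)$ satisfies $D_0\le16L$.

With $\lambda_{\min}=\min_b\lambda_b$, Hoeffding's lemma gives
$$D_{t+1}\le D_t-\gamma\sum_b\lambda_b\langle z^b_t-z^b_S,g^b_t\rangle+16\gamma^2L^2/\lambda_{\min}.$$
The sum equals $\mathrm{KL}_\lambda(z_t\|p_S(z_t))-\mathrm{KL}_\lambda(z_S\|p_S(z_t))+D_t$, which is at least $D_t$ by Proposition 1(i). Therefore
$$D_t\le16Le^{-\gamma t}+16\gamma L^2/\lambda_{\min}.$$
Taking $\gamma=\epsilon\lambda_{\min}^2/(32L^2)$ and $t\ge\gamma^{-1}\log(32L/(\epsilon\lambda_{\min}))$ gives $\sum_b\mathrm{KL}(z^b_S\|z^b_t)\le\epsilon$.

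### A.3 Lower Bounds for Minimization and Games

We need an elementary anti-concentration bound.

**Lemma A.** *Let $a$ be uniform on $\{\pm1\}^M$, let $v\in[-1,1]^M$, and let $\sqrt{2M}\le t\le\|v\|_1/2$. Then $\Pr[\langle a,v\rangle>t]\ge\frac14\exp(-4Mt^2/\|v\|_1^2)$.*

*Proof.* Change the law so that the $a_i$ are independent with means $\beta\,\mathrm{sign}(v_i)$, where $\beta=2t/\|v\|_1$. Now $\langle a,v\rangle$ has mean $2t$ and variance at most $M$, so it exceeds $t$ with probability at least $1/2$. The likelihood ratio has second moment at most $(1+\beta^2)^M$ under the uniform law. Cauchy–Schwarz gives the claim. $\square$

*Proof of Theorem 3(i).* Taking $c$ small makes $d$ as large as needed. Below, $o(1)$ refers to $d\to\infty$.

*The instance.* Put $u=20\alpha$, and let $\Phi$ be the standard normal distribution function. Choose $s>0$ so that the function $m(t)=\frac G2(2\Phi(st)-1)$ satisfies $m(\sqrt{\log d})=u$. Since $\alpha\le cG$, we have $s\sqrt{\log d}\le1$, and hence $u\ge Gs\sqrt{\log d}/\sqrt{2\pi e}$. It follows that
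$$s\le\frac{C\alpha}{G\sqrt{\log d}},\qquad 0\le m'\le\frac{\sqrt e\,u}{\sqrt{\log d}}.\tag{4}$$

For $\theta\sim\mathcal N(0,I_d)$, let $\mathcal D_\theta$ be the law of $\xi=\mathrm{sign}(s\theta+Z)$ with $Z\sim\mathcal N(0,I_d)$. We use the losses
$$\text{(M)}\quad\tfrac L2\|x\|_2^2-\tfrac G2\langle\xi,x\rangle,\qquad\qquad\text{(G)}\quad L\,y^\top Ax-\tfrac G2\langle\xi,x\rangle,$$
where $A\in\{\pm1\}^{d\times d}$ is chosen below. Both satisfy Assumptions 1 and 2. In both cases $\phi(x)=R(x)-\langle m(\theta),x\rangle$, with $m$ applied coordinatewise and with $R(x)=\frac L2\|x\|_2^2$ or $R(x)=L\max_j(Ax)_j$.

With probability $1-o(1)$, we have $\|\theta\|_\infty\le2\sqrt{\log d}$, and at least $K=\lceil d^{1/3}\rceil$ coordinates of $\theta$ exceed $\sqrt{\log d}$. Let $v_\theta$ be uniform on the first $K$ of them. Since $m$ is odd, increasing, and concave on $[0,\infty)$,
$$\|m(\theta)\|_\infty\le2u,\qquad\langle m(\theta),v_\theta\rangle\ge u.\tag{5}$$

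*The penalty.* We claim that for a suitable integer $N$,
$$R(x)\ge2u\sum_{i\in T}|x_i|-\frac u{10}\quad\text{for all feasible $x$ and all }T\subset[d]\text{ with }|T|=N,\tag{6}$$
$$R(v_\theta)\le u/20\quad\text{with probability }1-o(1).\tag{7}$$

For (M), take $N=\lfloor L/(20u)\rfloor$. With $w=\sum_{i\in T}|x_i|$, we have $R(x)\ge Lw^2/(2N)\ge2uw-2u^2N/L$, which gives (6). Also $R(v_\theta)=L/(2K)\le\alpha$, which gives (7).

For (G), put $\tau=2u/L\ge d^{-1/20}$ and $N=\lfloor\log d/(16\tau^2)\rfloor\le d^{1/10}\log d$. Draw $A$ uniformly at random. For a fixed $T$, let $J_T$ be the set of rows $j$ with $\sum_{i\in T}A_{ji}>\tau N$. By Lemma A, each row belongs to $J_T$ with probability at least $d^{-1/4}/4$. So $|J_T|\ge\sqrt d$ except with probability $\exp(-d^{3/4}/32)$.

Conditionally on $J_T$, its rows are independent. Their $i$th entries have mean at least $\tau$ for $i\in T$, by symmetry, and mean zero otherwise. By Hoeffding's inequality, the average of column $i$ over $J_T$ is at least $\tau\mathbf 1\{i\in T\}-\tau/20$, except with probability $\exp(-d^{2/5}/800)$. A union bound over the at most $d^{N+1}$ pairs $(T,i)$ shows that all these inequalities hold with probability $1-o(1)$. Taking $y$ uniform on $J_T$ then gives (6).

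For each $\theta$ as above, $\Pr_A[R(v_\theta)>u/20]\le d\exp(-K\tau^2/3200)=o(1)$. By Fubini's theorem and Markov's inequality, some fixed $A$ satisfies both (6) and (7).

*Each output is accurate for few populations.* Given $x$, let $T$ index its $N$ largest entries in absolute value, and let $x'$ be $x$ with those entries set to zero. Then $\|x'\|_2^2\le1/N$. Define
$$\Theta_x=\{\theta:\langle m(\theta),x'\rangle\ge0.8u\}.$$
By (4), the function $\theta\mapsto\langle m(\theta),x'\rangle$ is centered and $\sqrt e\,u/\sqrt{N\log d}$-Lipschitz. Gaussian concentration gives $\Pr[\theta\in\Theta_x]\le e^{-H}$ with $H=N\log (d)/9$.

Suppose that (5) and (7) hold and that the output has error at most $\alpha$. Then $\phi(x)\le\phi(v_\theta)+\alpha\le-0.9u$. By (5) and (6),
$$\langle m(\theta),x'\rangle\ge0.9u+R(x)-2u\sum_{i\in T}|x_i|\ge0.8u.$$
Thus an $\alpha$-accurate algorithm returns $x$ with $\theta\in\Theta_x$ with probability at least $3/4-o(1)\ge0.7$.

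*Reduction to Lemma 3.* Let $\sigma^{-2}=ns^2$. Given $Y=\theta+\sigma Z$, draw private standard Gaussian vectors $Z_1,\dots,Z_n$ with average $\bar Z$. Given $\theta$, the vectors $sY+Z_j-\bar Z$ are independent with law $\mathcal N(s\theta,I)$, so their signs form a sample from $\mathcal D_\theta$. Run the algorithm on this sample. The sample space is finite, so Lemma 3 applies and gives $ns^2\ge H/(700\rho^2)$. By (4),
$$n\ge c\,\frac{NG^2\log^2d}{\alpha^2\rho^2}.$$
Substituting the two values of $N$ proves the claim. $\square$

*Proof of Corollary 1.* For the upper bound, write $w=x^+-x^-$ with $(x^+,x^-)\in\Delta_{2d}$, and apply Theorem 2 with $L=1$ and $G=4$.

For the lower bound, take the instance for (M) with $L=1$ and $G=2$, features $a=\xi$ and label $b=1$. The argument above applies unchanged to outputs in the $\ell_1$ ball. Writing $m=m(\theta)=\mathbb E\xi$, the population squared loss is
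$$\tfrac12+\phi(w)+\tfrac12\Big(\langle m,w\rangle^2-\sum_im_i^2w_i^2\Big).$$
Under (5), the last term has absolute value at most $2u^2$. An output with excess squared loss at most $\alpha/2$ therefore satisfies $\phi(w)\le\phi(v_\theta)+\alpha/2+4u^2\le\phi(v_\theta)+\alpha$ for small $\alpha$. This is the only consequence of accuracy used above. Rescaling $\alpha$ finishes the proof. $\square$

### A.4 Lower Bound for Statistical Queries

*Proof of Theorem 3(ii).* Put
$$M=\Big\lfloor\frac{\log k}{256\alpha^2}\Big\rfloor,\qquad q=\lfloor\log_2(d/M)\rfloor,\qquad k'=\lfloor\sqrt k\rfloor.$$
For small $c$, the hypotheses make $k$ and $M$ large. They also give $M\le\min\{d,k\}^{1/4}$, $q\asymp\log d$ and $k'q\le k$.

*The instance.* Embed $[M]\times\{\pm1\}^q$ in the domain. For a matrix $A\in\{\pm1\}^{k'\times M}$, use the queries $(i,\xi)\mapsto A_{ji}\xi_l$ with $j\in[k']$ and $l\in[q]$, padded with zero queries. Let $\theta\in\mathbb R^{M\times q}$ be standard Gaussian. Under $\mathcal D_\theta$, the type $i$ is uniform and $\xi_l=\mathrm{sign}(\theta_{il}+Z_l)$ with independent standard Gaussian $Z_l$.

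The true answers for attribute $l$ form the vector $Av_l/M$, where $v_l=(2\Phi(\theta_{il})-1)_{i\le M}$. The vectors $v_l$ are independent and uniform on $[-1,1]^M$.

*Each output is accurate for few populations.* For uniform $v\in[-1,1]^M$, the function
$$F_A(o)=\Pr_v[\|Av/M-o\|_\infty\le\alpha]$$
is even. It is also log-concave by Prékopa's theorem, being a marginal of the indicator of a convex set. So it is maximized at $o=0$.

By Hoeffding's inequality, $\|v\|_1\ge M/4$ except with probability $e^{-M/8}$. For such $v$, Lemma A shows that a uniformly random row $a$ satisfies $\langle a,v\rangle>\alpha M$ with probability at least $\frac14e^{-64\alpha^2M}\ge k^{-1/4}/4$. Thus
$$\mathbb E_AF_A(0)\le e^{-M/8}+(1-k^{-1/4}/4)^{k'}\le2e^{-M/8}\le e^{-M/16}.$$
Fix $A$ with $F_A(0)\le e^{-M/16}$. For any list of answers $o$, the set $\Theta_o$ of parameters for which $o$ has error at most $\alpha$ then has probability at most $e^{-H}$, where $H=Mq/16$.

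*Reduction to Lemma 3.* Let $K=\lceil6n/M+\log_2(M/\rho)\rceil$ and $\sigma^{-2}=K$. As in Appendix A.3, generate from $Y$ a sequence of $K$ independent matrices with law $\mathcal N(\theta,I)$. Draw $n$ uniform types privately. Give the $j$th record of type $i$ the signs of row $i$ of the $j$th matrix, and run the algorithm. If some type occurs more than $K$ times, return a fixed output instead. By the Chernoff bound, this happens with probability at most $M2^{-K}\le\rho$.

The resulting procedure has disagreement probability at most $3\rho$ and success probability at least $3/4-\rho\ge0.7$. Lemma 3 gives $K\ge H/(6300\rho^2)$. For large $M$, the quantity $1+\log_2(M/\rho)$ is at most half of this bound. Therefore $n=\Omega(M^2q/\rho^2)=\Omega(n_{\rm Q})$. $\square$
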